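\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fro}{\mathrm F}
\newcommand{\polar}{\operatorname{polar}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{ProLand Revisited: A Single-Potential Convergence Proof for Stiefel-Constrained LoRA Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank adaptation (LoRA) with an orthonormal basis factor can be trained without retractions by ProLand, the optimizer of \citet{zhou}. Their main theorem bounds stationarity and constraint violation at a randomized output, by $O(T^{-1/2})$ and $O(T^{-1})$ for exact gradients and by $O(T^{-1/4})$ and $O(T^{-3/2})$ for stochastic gradients. We give a short, self-contained proof with the same hypotheses, schedules, and output. Both stationarity rates follow by summing one inequality for the objective plus the mean-square momentum error, starting after the feasibility transient. The proof needs no perturbation theorem for projectors, does not split the momentum error into drift and noise processes, and never unrolls the momentum recursion.
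\end{abstract}

\section{Introduction}

LoRA fine-tunes a model by adding a trainable product $BA$ of two thin matrices to a frozen weight \citep{hu}. Requiring $B^\top B=I$ prevents the columns of $B$ from becoming redundant \citep{park}. Landing methods handle this constraint by pulling the iterates toward the Stiefel manifold instead of keeping them on it \citep{ablin22,ablin24}. ProLand \citep{zhou} pairs such a correction with a Muon-type polar direction \citep{jordan}, computed from momentum that is projected at every step onto the current space of first-order changes in $BA$.

Two features complicate its analysis. The Landing step has a fixed size, so the early iterates move by much more than the optimization step size $\gamma$. Also, the space that holds the momentum changes with the iterate. \citet{zhou} deal with the first by carrying a geometric transient through their estimates, and with the second by a perturbation bound for orthogonal projectors. They then split the momentum error into drift and noise processes, unroll each, and average the results.

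We prove their theorem without these steps, using three observations.

\textbf{First, the transient can be skipped.} The output is drawn after a cutoff $\tau=O(\log T)$, and from then on the Landing step is $O(\gamma^2)$. Of the earlier iterations we need only that they leave the objective and the mean-square momentum bounded. This holds because the factors are bounded and the momentum update is a convex combination.

\textbf{Second, reprojection has to be controlled on only one matrix.} That matrix is the part of the gradient discarded by the previous projection. The previous factors annihilate it, so its products with the new factors are $O(\gamma)$, and hence so is its new projection.

\textbf{Third, one potential covers descent and tracking.} Let $z_t$ be the root-mean-square momentum error and $\beta$ the momentum coefficient. In one step, this error costs $O(\gamma z_t)$ both in the objective and in $z_t^2$, while averaging removes $(1-\beta)z_t^2$ from the latter. Adding the two estimates and completing a square eliminates $z_t$. We never have to show that the momentum error is small.

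Section~\ref{sec:theory} states the theorem. Appendices~\ref{app:feas}--\ref{app:rates} contain the whole proof, which treats exact and stochastic gradients together and relies on no result of \citet{zhou}.

\subsection{Related Work and Positioning}

The algorithm and the theorem are due to \citet{zhou}, and theirs is the only earlier proof that we know. We keep, and rederive, their Gram recursion and feasibility bound, their expansion of the product increment, and the usual alignment inequality for the polar factor. The cutoff $\tau$ is also theirs. They use it for the feasibility rate and analyze stationarity from $t=0$. Our inequality~\eqref{eq:factor} is the norm form of the reconstruction identity behind their low-rank implementation. Its use here is akin to the curvature estimates for fixed-rank matrices of \citet{koch}.

Bounding descent by a momentum error and then unrolling that error is the approach of \citet{cm} to normalized SGD, where the stochastic schedule below also appears. One-step mean-square recursions for averaged gradients were used by \citet{mokhtari}. Potentials that add a squared estimation error to the objective are likewise known: see \citet{co} and \citet{fatkhullin} for stochastic momentum, and \citet{demidovich} and \citet{litan} for Muon variants with exact gradients. We borrow this device. Our contribution is to show that, with the late start and the reprojection estimate, it replaces the entire tracking analysis of ProLand.

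Other nearby guarantees concern different iterations. \citet{zeng} obtain the same four rates for Landom+, which has a single Stiefel variable and keeps its momentum in a fixed linear space. \citet{zhang} analyze Landing for LoRA with gradient directions, and \citet{andriianov} analyze spectral descent on the fixed-rank manifold. Appendix~\ref{app:compare} compares the two proofs for ProLand step by step.

\section{Problem Setup and Preliminaries}

Let $f:\R^{m\times n}\to\R$ and $1\le r\le\min\{m,n\}$. The problem is to minimize $f(BA)$ over $B\in\R^{m\times r}$ and $A\in\R^{r\times n}$ subject to $B^\top B=I$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_\fro$, $\|\cdot\|_\op$, $\|\cdot\|_*$ for the Frobenius, operator, and nuclear norms.

\paragraph{Product geometry.}
With $\dagger$ denoting the pseudoinverse, $P_B:=BB^\dagger$ and $P_A:=A^\dagger A$ project orthogonally onto the column space of $B$ and the row space of $A$. Put
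\[
\Pi_{B,A}X:=P_BX+(I-P_B)XP_A=X-(I-P_B)X(I-P_A).
\]
The first expression has rank at most $2r$. The second shows that $\Pi_{B,A}$ is self-adjoint and idempotent, hence nonexpansive in $\|\cdot\|_\fro$, and that
\begin{equation}\label{eq:annihilate}
B^\top(X-\Pi_{B,A}X)=0,\qquad (X-\Pi_{B,A}X)A^\top=0.
\end{equation}
By symmetry, $P_B=(B^\dagger)^\top B^\top$ and $P_A=A^\top(A^\dagger)^\top$. Substituting these in the first expression gives
\begin{equation}\label{eq:factor}
\|\Pi_{B,A}X\|_\fro\le\|B^\dagger\|_\op\|B^\top X\|_\fro+\|A^\dagger\|_\op\|XA^\top\|_\fro.
\end{equation}

\paragraph{Polar factor and alignment.}
If $J=U\Sigma V^\top$ is a compact singular value decomposition, set $\polar(J):=UV^\top$, and set $\polar(0):=0$. Then $Y=\polar(J)$ satisfies $\|Y\|_\op\le1$ and $\langle J,Y\rangle=\|J\|_*$. Since the operator and nuclear norms are dual, every matrix $R$ satisfies
\begin{equation}\label{eq:align}
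\langle R,Y\rangle=\|J\|_*-\langle J-R,Y\rangle\ge\|R\|_*-2\|J-R\|_*.
\end{equation}

\section{The ProLand Method}

We recall the iteration of \citet{zhou} with a constant step size, which is the case covered by their theorem. Its inputs are $B_0,A_0$, a momentum $\bar H_{-1}$, and parameters $\beta\in[0,1)$ and $\gamma,\rho>0$. Write $\alpha:=1-\beta$ and
\begin{gather*}
W_t:=B_tA_t,\qquad F_t:=\nabla f(W_t),\qquad \Pi_t:=\Pi_{B_t,A_t},\\
R_t:=\Pi_tF_t,\qquad C_t:=B_t^\top B_t-I.
\end{gather*}
Stationarity is measured by $\|R_t\|_*$ and constraint violation by $\|C_t\|_\op$. For $t=0,\dots,T-1$, the method draws an estimate $G_t$ of $F_t$ and computes
\begin{align*}
\bar H_t&=\beta\Pi_t\bar H_{t-1}+\alpha\Pi_tG_t,&
J_t&=\beta\bar H_t+\alpha\Pi_tG_t,\quad Y_t=\polar(J_t),\\
D_{A,t}&=B_t^\dagger Y_t,&
D_{B,t}&=(I-P_{B_t})Y_tA_t^\dagger,\\
A_{t+1}&=A_t-\gamma D_{A,t},&
B_{t+1}&=B_t-\gamma D_{B,t}-\rho B_tC_t.
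\end{align*}
The definitions give at once
\begin{equation}\label{eq:realize}
B_tD_{A,t}+D_{B,t}A_t=\Pi_tY_t,\qquad B_t^\top D_{B,t}=0.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

The hypotheses are those of \citet{zhou}. All constants in them are deterministic and do not depend on $T$.

\begin{assumption}[Objective and oracle]\label{ass:f}
The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz in the Frobenius norm. Let $\mathcal F_t$ be the history before $G_t$ is drawn, so that $B_t,A_t,\bar H_{t-1}$ are $\mathcal F_t$-measurable. The noise $\zeta_t:=G_t-F_t$ satisfies $\E[\zeta_t\mid\mathcal F_t]=0$ and $\E[\|\zeta_t\|_\fro^2\mid\mathcal F_t]\le\sigma^2$.
\end{assumption}

\begin{assumption}[Conditioning of $A_t$]\label{ass:A}
Almost surely, for $0\le t\le T$, the $r$ singular values of $A_t$ lie in $[a_-,A_{\max}]$, where $0<a_-\le A_{\max}<\infty$.
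\end{assumption}

Feasibility comes first, because it supplies the corresponding bounds for $B_t$.

\begin{proposition}[Feasibility]\label{prop:feas}
Let $0<\epsilon<1$, $0<\rho\le1/2$, and $q_C:=1-(1-\epsilon)(2\rho+\rho^2\epsilon)$. Suppose that Assumption~\ref{ass:A} holds, $\|C_0\|_\op\le\epsilon$, and $\gamma\le\bar\gamma:=a_-\sqrt{\epsilon(1-q_C)}$. Then $0<q_C<1$ and, almost surely,
\[
\|C_t\|_\op\le\min\Bigl\{\epsilon,\ q_C^t\|C_0\|_\op+\frac{\gamma^2}{a_-^2(1-q_C)}\Bigr\},\qquad 0\le t\le T.
\]
\end{proposition}

The proof is in Appendix~\ref{app:feas}. For stationarity, write $\|X\|_{L^2}:=(\E\|X\|_\fro^2)^{1/2}$. We measure the momentum error after reprojection but before the new sample enters. For $1\le t\le T$, define
\[
Z_t:=\Pi_t(\bar H_{t-1}-F_t),\qquad z_t:=\|Z_t\|_{L^2},\qquad \Psi_t:=\E f(W_t)+z_t^2.
\]
Appendix~\ref{app:potential} shows that $\Psi_t$ is bounded and that, after the transient,
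\[
\gamma\,\E\|R_t\|_*\le\Psi_t-\Psi_{t+1}+O\bigl(\gamma^2/\alpha+\alpha^2\sigma^2\bigr).
\]
Summing this inequality, in Appendix~\ref{app:rates}, gives Theorem~4.2 of \citet{zhou}.

\begin{theorem}[Deterministic and stochastic convergence]\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:A} and the hypotheses of Proposition~\ref{prop:feas} hold, and let $\E\|\bar H_0-R_0\|_\fro^2\le U_0$, with $\epsilon,\rho,U_0$ independent of $T$. Put $\tau_T(b):=\lceil2b\log T/|\log q_C|\rceil$, and let $\widehat t$ be uniform on $\{\tau_T(b),\dots,T-1\}$ and independent of the run. For all sufficiently large $T$:

\textbf{(i) Deterministic case.} If the initial state is nonrandom, $G_t=F_t$, $\beta\in[0,1)$ and $\theta>0$ are fixed, $\gamma=\theta T^{-1/2}$, and $b=1/2$, then
\[
\E_{\widehat t}\|R_{\widehat t}\|_*=O(T^{-1/2}),\qquad \E_{\widehat t}\|C_{\widehat t}\|_\op=O(T^{-1}).
\]

\textbf{(ii) Stochastic case.} If $1-\beta=c_\beta T^{-1/2}$ and $\gamma=c_\gamma T^{-3/4}$ with fixed $c_\beta,c_\gamma>0$, and $b=3/4$, then
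\[
\E\|R_{\widehat t}\|_*=O(T^{-1/4}),\qquad \E\|C_{\widehat t}\|_\op=O(T^{-3/2}).
\]
\end{theorem}

\citet{zhou} impose the bound $U_0$ conditionally on $\mathcal F_0$, which implies the form used here. As in their proof, the implied constants do not depend on $T$ and have no explicit dependence on $m$ or $n$.

\section{Conclusion}

After a logarithmic number of steps, the Landing correction in ProLand is a second-order term, and reprojection adds only $O(\gamma)$ to the momentum error. From that point, the objective plus the mean-square momentum error satisfies a one-step descent inequality. This potential is bounded at the cutoff, so one telescoping sum gives both stationarity rates.

\appendix

\section{Pathwise Feasibility}\label{app:feas}

\begin{proof}[Proof of Proposition~\ref{prop:feas}]
We have $B_{t+1}=B_t(I-\rho C_t)-\gamma D_{B,t}$. The cross terms in $B_{t+1}^\top B_{t+1}$ vanish by~\eqref{eq:realize}, so
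\begin{align*}
C_{t+1}&=(I-\rho C_t)^2(I+C_t)-I+\gamma^2D_{B,t}^\top D_{B,t}\\
&=(1-2\rho)C_t-(2\rho-\rho^2)C_t^2+\rho^2C_t^3+\gamma^2D_{B,t}^\top D_{B,t}.
\end{align*}
Here $1-2\rho\ge0$, $2\rho-\rho^2>0$, and $\|D_{B,t}\|_\op\le1/a_-$. By definition $q_C<1$, and expanding gives $q_C=(1-2\rho)+(2\rho-\rho^2)\epsilon+\rho^2\epsilon^2>0$. Hence, if $\|C_t\|_\op\le\epsilon$, the triangle inequality yields
\[
\|C_{t+1}\|_\op\le q_C\|C_t\|_\op+\gamma^2/a_-^2\le q_C\epsilon+(1-q_C)\epsilon=\epsilon.
\]
Both bounds follow by induction.
\end{proof}

\section{Product Descent and Momentum Tracking}\label{app:potential}

We work under the hypotheses of Theorem~\ref{thm:main} and treat its two cases together. Write $\gamma=cT^{-b}$, where $c$ is $\theta$ or $c_\gamma$, and put $\tau:=\tau_T(b)$. In case~(i), take $\sigma=0$. Let $T$ be large enough that $0<\alpha\le1$, $\gamma\le\bar\gamma$, and $1\le\tau\le T/2$. After subtracting a constant from $f$, we may assume $f(0)=0$.

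In this appendix, $O(x)$ denotes a scalar or matrix whose absolute value or Frobenius norm is almost surely at most $Kx$. The constant $K$ is deterministic and depends only on $r,\epsilon,\rho,a_-,A_{\max},L,\sigma,U_0,c$, and $\|\nabla f(0)\|_\fro$. In particular, it does not depend on $t$, $T$, or $\beta$. Note that $\gamma\le\bar\gamma=O(1)$.

\subsection{Uniform Bounds}

By Proposition~\ref{prop:feas}, the singular values of $B_t$ lie in $[\sqrt{1-\epsilon},\sqrt{1+\epsilon}]$. Together with Assumption~\ref{ass:A}, $\|Y_t\|_\op\le1$, \eqref{eq:realize}, and the smoothness of $f$, this gives throughout the run
\begin{equation}\label{eq:bounded}
B_t,\ B_t^\dagger,\ A_t,\ A_t^\dagger,\ D_{A,t},\ D_{B,t},\ \Pi_tY_t,\ W_t,\ F_t,\ f(W_t)=O(1).
\end{equation}
Thus $\|\bar H_0\|_{L^2}\le\sqrt{U_0}+\|F_0\|_{L^2}$ and $\|G_t\|_{L^2}\le\sigma+\|F_t\|_{L^2}$ have a common $O(1)$ bound. The inequality $\|\bar H_t\|_{L^2}\le\beta\|\bar H_{t-1}\|_{L^2}+\alpha\|G_t\|_{L^2}$ passes that bound to every $\bar H_t$ with $t\ge0$, because $\alpha+\beta=1$. Since $z_t\le\|\bar H_{t-1}\|_{L^2}+\|F_t\|_{L^2}$, we obtain
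\begin{equation}\label{eq:psi}
\Psi_t=O(1),\qquad 1\le t\le T.
\end{equation}
Finally, $q_C^\tau\le T^{-2b}=\gamma^2/c^2$, so Proposition~\ref{prop:feas} gives
\begin{equation}\label{eq:tail}
\|C_t\|_\op=O(\gamma^2),\qquad \tau\le t\le T.
\end{equation}

\subsection{One Step after the Transient}

\begin{lemma}[Potential descent]\label{lem:step}
For $\tau\le t<T$,
\[
\gamma\,\E\|R_t\|_*\le\Psi_t-\Psi_{t+1}+O\bigl(\gamma^2/\alpha+\alpha^2\sigma^2\bigr).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:bounded} and~\eqref{eq:tail}, both $A_{t+1}-A_t$ and $B_{t+1}-B_t$ are $O(\gamma)$. Multiplying the two updates and using~\eqref{eq:realize},
\begin{equation}\label{eq:increment}
\begin{aligned}
W_{t+1}-W_t&=-\gamma\Pi_tY_t+\gamma^2D_{B,t}D_{A,t}-\rho B_tC_tA_{t+1}\\
&=-\gamma\Pi_tY_t+O(\gamma^2).
\end{aligned}
\end{equation}
In particular, $W_{t+1}-W_t$ and $F_{t+1}-F_t$ are $O(\gamma)$. The momentum updates can be written as
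\begin{equation}\label{eq:errors}
\bar H_t-R_t=\beta Z_t+\alpha\Pi_t\zeta_t,\qquad
J_t-R_t=\beta^2Z_t+(1+\beta)\alpha\Pi_t\zeta_t.
\end{equation}

\emph{The objective.} Smoothness, \eqref{eq:increment}, and $\langle F_t,\Pi_tY_t\rangle=\langle R_t,Y_t\rangle$ give
\[
f(W_{t+1})\le f(W_t)-\gamma\langle R_t,Y_t\rangle+O(\gamma^2).
\]
The matrix $J_t-R_t$ lies in the range of $\Pi_t$ and so has rank at most $2r$. Hence~\eqref{eq:errors} gives $\E\|J_t-R_t\|_*\le\sqrt{2r}\,(z_t+2\alpha\sigma)$. By~\eqref{eq:align}, for a constant $K=O(1)$,
\begin{equation}\label{eq:descent}
\E f(W_{t+1})\le\E f(W_t)-\gamma\,\E\|R_t\|_*+K\gamma(z_t+\alpha\sigma+\gamma).
\end{equation}

\emph{The momentum error.} Let $N:=F_t-R_t=O(1)$. By~\eqref{eq:annihilate},
\[
B_{t+1}^\top N=(B_{t+1}-B_t)^\top N=O(\gamma),\qquad
NA_{t+1}^\top=N(A_{t+1}-A_t)^\top=O(\gamma).
\]
Thus $\Pi_{t+1}N=O(\gamma)$ by~\eqref{eq:factor}, and
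\[
Z_{t+1}=\Pi_{t+1}\bigl[(\bar H_t-R_t)-N-(F_{t+1}-F_t)\bigr]=\Pi_{t+1}(\bar H_t-R_t)+O(\gamma).
\]
Since $Z_t=\Pi_tZ_t$ is $\mathcal F_t$-measurable, $\E\langle Z_t,\Pi_t\zeta_t\rangle=\E\langle Z_t,\zeta_t\rangle=0$. Nonexpansiveness of $\Pi_{t+1}$ and~\eqref{eq:errors} therefore give
\[
z_{t+1}\le\sqrt{\beta^2z_t^2+\alpha^2\sigma^2}+O(\gamma).
\]
The square root is at most $z_t+\alpha\sigma$, and $\beta^2\le1-\alpha$. Squaring, and enlarging $K$ if necessary, we get
\begin{equation}\label{eq:track}
z_{t+1}^2\le(1-\alpha)z_t^2+\alpha^2\sigma^2+K\gamma(z_t+\alpha\sigma+\gamma).
\end{equation}

\emph{The sum.} Adding~\eqref{eq:descent} and~\eqref{eq:track},
\[
\gamma\,\E\|R_t\|_*\le\Psi_t-\Psi_{t+1}+\bigl(2K\gamma z_t-\alpha z_t^2\bigr)+2K\gamma(\alpha\sigma+\gamma)+\alpha^2\sigma^2.
\]
Completing the square shows that $2K\gamma z_t-\alpha z_t^2\le K^2\gamma^2/\alpha$. The lemma follows because $2\gamma\alpha\sigma\le\gamma^2+\alpha^2\sigma^2$ and $\gamma^2\le\gamma^2/\alpha$.
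\end{proof}

\section{Proof of the Convergence Rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\widehat t\ge\tau$, \eqref{eq:tail} gives $\|C_{\widehat t}\|_\op=O(T^{-2b})$ almost surely. This is the stated constraint-violation rate in both cases.

Sum Lemma~\ref{lem:step} over $\tau\le t<T$ and divide by $\gamma(T-\tau)\ge\gamma T/2$. By~\eqref{eq:psi}, $\Psi_\tau-\Psi_T=O(1)$, so
\[
\E\|R_{\widehat t}\|_*=\frac1{T-\tau}\sum_{t=\tau}^{T-1}\E\|R_t\|_*
=O\Bigl(\frac1{\gamma T}+\frac\gamma\alpha+\frac{\alpha^2\sigma^2}{\gamma}\Bigr).
\]
In case~(i), $\sigma=0$, $\alpha$ is fixed, and $\gamma=\theta T^{-1/2}$, so the right side is $O(T^{-1/2})$. In case~(ii), $\alpha=c_\beta T^{-1/2}$ and $\gamma=c_\gamma T^{-3/4}$, so each of the three terms is $O(T^{-1/4})$. These last constants also depend on $\beta$ or $c_\beta$, respectively.
\end{proof}

\paragraph{Pathwise and full-horizon forms.}
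\citet{zhou} also record a pathwise constraint-violation bound on the tail and stationarity rates for the average over all $0\le t<T$. The former is~\eqref{eq:tail}. The latter follow from the rates just proved: since $\|R_t\|_*\le\sqrt{2r}\,\|F_t\|_\fro=O(1)$, the first $\tau$ iterates add only $O(T^{-1}\log T)$ to the average.

\section{Comparison with the Original Proof}\label{app:compare}

Table~\ref{tab:compare} lists the steps that change. \citet{zhou} also give explicit constants in their intermediate bounds. These are not part of the theorem, and we do not reproduce them. The differences in the table do not come from that omission, since the steps removed are not used here in any form.

\begin{table}[h]
\centering
\caption{\textbf{Structure of the two proofs.} Lemma numbers in the middle column refer to \citet{zhou}.}
\label{tab:compare}
\small
\begin{tabularx}{\linewidth}{@{}lXX@{}}
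\toprule
Step & Original proof & Present proof\\
\midrule
Feasibility & Gram recursion, with an eigenvalue argument in two norms (C.1) & Same recursion, with the triangle inequality in one norm\\
\addlinespace
Transient & Terms in $q_C^t$ carried through descent, drift, and tracking (D.1, D.3, D.5, E.1) & The sum starts at $\tau$, where $\Psi$ is bounded by~\eqref{eq:psi}\\
\addlinespace
Moving space & Projector perturbation bound, then variation of $\Pi_t$ and $R_t$ (D.2, D.3) & Inequality~\eqref{eq:factor} applied to $F_t-R_t$\\
\addlinespace
Momentum & Three auxiliary processes, unrolled recursions, and double geometric sums (D.4, D.5) & The one-step bound~\eqref{eq:track} and a completed square\\
\addlinespace
Output & Full-horizon bound, then restriction to the tail (E.1, E.2) & One telescoping sum over the output window\\
\bottomrule
\end{tabularx}
\end{table}

\end{document}
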